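# Randomized Gap-Free Differentiable SVD in Θ(log n + log log 1/ε) Exact-Arithmetic Layers

Claude

*Autonomous unpublished manuscript*

## Abstract

Higher-order iterations invert a matrix with an error that is doubly exponentially small in their depth. We show that the singular value decomposition (SVD) can be computed at such a rate with no assumption on spectral gaps, rank or conditioning. Our networks use matrix products, entrywise products, linear operations and a smooth scalar activation, in exact real arithmetic. For every $m\times n$ matrix of norm at most one, $m\ge n\ge2$, one random scalar and $O(\log n+\log\log\frac1{\epsilon\delta})$ layers give an SVD with backward error $\epsilon$ with probability $1-\delta$. Backpropagation then returns, up to $\epsilon$, the derivative of the exact SVD of a nearby matrix. We prove a matching lower bound, for constant $\delta$ and $\epsilon\le1/100$, at every width. The method ranks the eigenvalues before computing any of them, and it extends to nonsymmetric matrices. In the bit model, it reduces SVD to a single matrix inversion by deterministic constant-depth threshold circuits. Hence an SVD with polynomially many correct bits is computable in $\mathsf{NC}^2$. We make no claim of floating-point stability.

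## 1 Introduction

Matrix inverse (Minv) and SVD are increasingly used as layers inside trainable models (Ionescu et al., 2015). Such a layer should be shallow, should consist mostly of matrix products, and should be differentiable. For Minv, the LD-Minv network of Anonymous (n.d.) meets these requirements. Its $K$ polynomial layers of order $L$ reduce an initial residual $e_0<1$ to $e_0^{L^K}$.

The same paper builds an SVD network, D-SVD, by placing LD-Minv modules inside an unrolled manifold descent. It aims to avoid any assumption on the gaps between singular values, but it proves no convergence rate for D-SVD. This leaves the following question open.

*Can a differentiable SVD converge doubly exponentially in its depth on every input, and what is the smallest possible depth?*

Work on differentiable SVD has concentrated on the backward pass (Wang et al., 2021), or has reduced the forward pass to a conventional symmetric eigensolver (Parkina et al., 2026). Gap-free guarantees come from spectral bisection. Banks et al. (2023) diagonalize an arbitrary matrix at the cost of $O(\log^2(n/\epsilon))$ matrix products, and Shah (2024) treats Hermitian matrices at nearly optimal precision. Ben-Or & Eldar (2018) obtain randomized Boolean depth $O(\log^2n)$ at inverse-polynomial accuracy. Rational iterations make each bisection very fast (Nakatsukasa & Freund, 2016), but the bisections remain nested.

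In exact arithmetic, a dependence of order $\log\log(1/\epsilon)$ is known for sequential algorithms that branch (Renegar, 1987; Pan & Chen, 1999). In parallel, Minv and the characteristic polynomial have Boolean depth $O(\log^2N)$ on inputs of size $N$ (Csanky, 1976; Cook, 1985). The bottleneck is the extraction of roots by recursive splitting (Ben-Or et al., 1988). The best depth that we know for this step is $O(\log^3N)$ (Neff, 1994). Jeřábek (2012) gives constant-depth threshold circuits when the degree is fixed.

We remove the recursion. The position of an eigenvalue $\lambda_k$ in the sorted spectrum is determined by $\sum_i\operatorname{sign}(\lambda_k-\lambda_i)$. Once the sign is replaced by a rational approximation, this sum is a symmetric rational function of the $\lambda_i$, so it can be computed from the characteristic polynomial. We obtain a matrix with the original eigenvectors and with eigenvalues very close to $1,\dots,n$. Fixed polynomials then separate all its eigenvectors at once. Our main contributions are as follows.

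- **Convergence.** In exact arithmetic, a smooth network with one random scalar computes a gap-free SVD in $O(\log n+\log\log\frac1{\epsilon\delta})$ layers, where $\delta$ is the failure probability. Its derivative converges as well (Theorems 1 and 2). Arbitrary square matrices are diagonalized in $O(\log\frac n\delta+\log\log\frac1\epsilon)$ layers (Theorem 3).
- **Optimality.** In the same model, every randomized SVD network with error $\epsilon\le1/100$ and success probability $1/2$ needs $\Omega(\log n+\log\log\frac1\epsilon)$ layers (Theorem 4).
- **Reduction to Minv.** For rational inputs, SVD reduces to one matrix inversion in deterministic uniform $\mathsf{TC}^0$. Along the way, we approximate the roots of polynomials of arbitrary degree in uniform $\mathsf{TC}^0$ (Theorem 5).

## 2 Differentiable Eigenvalue Ranking

We first fix the model and a scalar approximation of the sign. We then apply this approximation to all differences of the unknown eigenvalues. Throughout, $m\ge n\ge2$, and $\epsilon,\delta,\gamma,\xi\in(0,1/4]$. All proofs are in the appendix.

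### 2.1 Networks and the Soft Sign

A *network* starts from its input and from constant real matrices, its weights. Each *layer* applies one of the following operations to earlier values:

$$X^\top,\qquad aX+bY,\qquad XY,\qquad X\odot Y,\qquad \varphi(z)=\frac z{1+z^2}\ \text{ for a scalar } z .$$

Here $a,b$ are constants and $\odot$ is the entrywise product. The *depth* is the total number of layers, so it also bounds the number of matrix products. The *width* is the largest matrix dimension. Every network is real-analytic on its whole input space.

A *program* is defined in the same way, with the reciprocal $1/z$ in place of $\varphi(z)$. We construct programs and convert them to networks by Lemma 3. Complex matrices are stored as pairs of real ones.

Given $\alpha\in(0,1/2]$, let

$$\Omega(\gamma,\alpha)=\{z\in\mathbb C:\ \gamma\le|z|\le2,\ \operatorname{Re}z\ge\alpha|z|\}.$$

Set $J=\lceil\log\log\frac1\gamma\rceil$ and $S=J+\lceil\log(4\alpha^{-2}\ln\frac4\xi)\rceil$. Let $\mu_j=2^{2^{J-j}}$ for $j\le J$ and $\mu_j=1$ for $j>J$. Define polynomials in $z$ by

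$$(a_0,c_0)=(z,1),\qquad (a_j,c_j)=\big(2\mu_ja_{j-1}c_{j-1},\ \ c_{j-1}^2+\mu_j^2a_{j-1}^2\big).\tag{1}$$

The *soft sign* is the odd rational function $\chi=a_S/c_S$. Eq. (1) is a homogeneous form of the scaled Newton iteration for the sign (Byers & Xu, 2008).

**Lemma 1** (Soft Sign). *The polynomial $c_S$ has no zero on $\mathbb R$ or on $\pm\Omega(\gamma,\alpha)$, and $|\chi(z)-1|\le\xi$ on $\Omega(\gamma,\alpha)$.*

### 2.2 Ranking Unknown Eigenvalues

Let $A\in\mathbb C^{n\times n}$ have characteristic polynomial $p$. We call its spectrum *$(\gamma,\alpha)$-separated* if it can be ordered so that $\lambda_j-\lambda_k\in\Omega(\gamma,\alpha)$ for all $j<k$. Define

$$R(t)=\frac{n+1}2-\frac12\sum_{i=1}^n\chi(t-\lambda_i).\tag{2}$$

Since $\chi$ is odd, Lemma 1 gives $|R(\lambda_k)-k|\le n\xi$ for a separated spectrum.

To evaluate $R$ without knowing the eigenvalues, consider

$$f_j(t,y)=\prod_{i=1}^n\big(c_j(t-\lambda_i)+y\,a_j(t-\lambda_i)\big).$$

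The sum in Eq. (2) is the ratio of the coefficients of $y^1$ and $y^0$ in $f_S$. Moreover,

$$f_0(t,y)=\sum_{l=0}^n\frac{p^{(l)}(t)}{l!}\,y^{n-l},\qquad f_j\Big(t,\frac{y+y^{-1}}2\Big)=f_{j-1}(t,\mu_jy)\,f_{j-1}(t,\mu_j/y).\tag{3}$$

The first identity is the Taylor expansion of $y^np(t+1/y)$. The second holds factor by factor, because $(c+\mu ay)(c+\mu a/y)=c^2+\mu^2a^2+\mu ac\,(y+y^{-1})$.

We need $f_j$ only at $t=\lambda_1,\dots,\lambda_n$. We therefore reduce it modulo $p(t)$ and store its coefficients in an $n\times(n+1)$ matrix $F_j$. Evaluation and interpolation turn Eq. (3) into a constant number of layers:

$$F_j=G\,B^{-1}\big[(B_0F_{j-1}E_j^+)\odot(B_0F_{j-1}E_j^-)\big]E^{-1}.\tag{4}$$

The matrices in Eq. (4) are as follows.

- $B$ is the Vandermonde matrix that evaluates polynomials of degree below $2n$ at $1,\dots,2n$, and $B_0$ consists of its first $n$ columns.
- For $i\in[n+1]$, column $i$ of $E_j^\pm$ and of $E$ is $(1,y,\dots,y^n)^\top$ at $y=\mu_ji^{\pm1}$ and at $y=(i+i^{-1})/2$, respectively.
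- The columns of $G$ are the coefficient vectors of $t^l\bmod p$ for $0\le l<2n$. Of these matrices, only $G$ depends on the input.

Let $\ell_1,\dots,\ell_n$ be the Lagrange basis for the nodes $1,\dots,n$. Let $q_k$ be the polynomial of degree below $n$ with $q_k(\lambda_j)=\ell_k(R(\lambda_j))$ for all $j$. Fix the vector $x=\frac1{2n}(1,\dots,1)^\top$.

**Proposition 1** (All Spectral Filters at Once). *Suppose that $A$ has a $(\gamma,\alpha)$-separated spectrum and that its spectral projectors satisfy $x^\top P_kx\ne0$ for all $k$. A program of width $O(n)$ and depth $O(\log n+S)$, independent of $A$ and using two reciprocals, computes the coefficients of $q_1,\dots,q_n$. If $\xi\le1/n$, then*

$$|q_k(\lambda_j)-\delta_{jk}|\le n^n\xi\qquad\text{for all } j,k.$$

**Discussion 1.** Sums of soft comparisons are standard for ranking known scores (Qin et al., 2010). Eq. (3) is Graeffe's root squaring after a Cayley transform. Such steps, and sign iterations modulo $p$, were used by Cardinal (1996) and Bini & Pan (1996) to split a polynomial into two factors. We keep the splitting point $t$ symbolic and reduce modulo $p(t)$. This performs all $n$ splits together, each centered at an eigenvalue that has not been computed.

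## 3 Differentiable SVD by Ranking

A triple $U\in\mathbb R^{m\times n}$, $s\in\mathbb R^n$, $V\in\mathbb R^{n\times n}$ is an *$\epsilon$-SVD* of $M$ if $s_1\ge\dots\ge s_n\ge0$ and

$$\|U^\top U-I\|\le\epsilon,\qquad\|V^\top V-I\|\le\epsilon,\qquad\|M-U\operatorname{Diag}(s)V^\top\|\le\epsilon.$$

For $A=M^\top M$, the vector $q_k(A)x$ is nearly parallel to the $k$-th right singular vector. We normalize it by the map

$$\nu(y)=\chi(\|y\|)\,\frac y{\|y\|},$$

which is rational in $y$ because $\chi$ is odd. Let $M_0$ be the $m\times n$ diagonal matrix with entries $k/(2n)$, $k\in[n]$.

**Algorithm 1** Forward Propagation for SVD by Ranking

> **Input:** a matrix $M$ and a mixing weight $\eta\in[0,1]$.
>
> 1. Set $M_\eta=(1-\eta)M+\eta M_0$ and $A=M_\eta^\top M_\eta$.
> 2. Compute $q_1,\dots,q_n$ by Proposition 1, and set $y_k=q_k(A)x$.
> 3. Set $\hat v_k=\nu(y_k)$, $\hat u_k=\nu(M_\eta y_k)$ and $s_k=\hat u_k^\top M_\eta\hat v_k$.
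>
> **Output:** $U=[\hat u_1,\dots,\hat u_n]$, $s$, and $V=[\hat v_1,\dots,\hat v_n]$.

**Discussion 2.** The algorithm passes through a characteristic polynomial and produces very large intermediate numbers. It determines the depth complexity of SVD, and we do not propose it for fixed-precision hardware. Theorem 5 accounts for all bit lengths in a variant of it.

## 4 Main Results

### 4.1 Convergence Rate

We begin with inputs at which the exact SVD is differentiable.

**Assumption 1** ($\gamma$-Regular Input). *The eigenvalues $\lambda_1\ge\dots\ge\lambda_n$ of $M^\top M$ lie in $[\gamma,1-\gamma]$ and differ pairwise by at least $\gamma$. Its unit eigenvectors satisfy $|v_k^\top x|\ge\gamma$.*

Near such an input, let $\operatorname{SVD}(M)$ be the exact triple, with signs fixed by $v_k^\top x>0$.

**Theorem 1** (Values and Derivatives). *There is a network $\mathcal F$ of width $O(m)$ and depth $O(\log n+\log\log\frac1{\gamma\epsilon})$, with three scalar activations, such that every $\gamma$-regular $M\in\mathbb R^{m\times n}$ satisfies*

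$$\|\mathcal F(M)-\operatorname{SVD}(M)\|+\|\mathcal D\mathcal F(M)-\mathcal D\operatorname{SVD}(M)\|\le\epsilon .$$

Since $\gamma$ enters through two logarithms, exponentially small gaps suffice. A small step towards the fixed matrix $M_0$ provides them.

**Theorem 2** (Gap-Free SVD). *Let $N=\lceil2n^2/\delta\rceil$ and $h=\epsilon/(4N)$. There are networks $\mathcal F_\eta$, $\eta\in\{h,2h,\dots,Nh\}$, that differ only in $\eta$, have width $O(m)$, and have depth*

$$O\Big(\log n+\log\log\frac1{\epsilon\delta}\Big),$$

*with the following property. For every $M\in\mathbb R^{m\times n}$ with $\|M\|\le1$, all but at most $2n^2$ values of $\eta$ satisfy:*

1. *$\mathcal F_\eta(M)$ is an $\epsilon$-SVD of $M$;*
2. *$\mathcal D\mathcal F_\eta(M)$ is within $\epsilon$ of the derivative of $M\mapsto\operatorname{SVD}(M_\eta)$.*

*In particular, a uniformly random $\eta$ succeeds with probability at least $1-\delta$.*

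**Remark 1.** At depth $K\ge C\log n$, both the error and the failure probability can be made at most $\exp(-2^{cK})$. This has the form of the LD-Minv bound, with constants that do not depend on the input. The derivative in item 2 can itself be large, because the exact SVD is ill-conditioned near repeated singular values.

**Theorem 3** (Nonsymmetric Matrices). *There is a network with two random scalars, width $O(n)$ and depth $O(\log\frac n\delta+\log\log\frac1\epsilon)$ with the following property. For every $A\in\mathbb C^{n\times n}$ with $\|A\|\le1$, with probability at least $1-\delta$ it returns $V,W,\lambda$ such that*

$$\|VW-I\|\le\epsilon,\qquad\|A-V\operatorname{Diag}(\lambda)W\|\le\epsilon.$$

The matrix $V$ in Theorem 3 need not be well-conditioned.

### 4.2 Optimality

**Theorem 4** (Depth Lower Bound). *Let $\epsilon\le1/100$. Suppose that a random network of depth at most $K$, with arbitrary width and weights, returns an $\epsilon$-SVD with probability at least $1/2$ on each $M\in\mathbb R^{m\times n}$ with $\|M\|\le1$. Then*

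$$K\ge c\Big(\log n+\log\log\frac1\epsilon\Big)-C.$$

**Remark 2.** The proof also recovers a classical topological obstruction: no single continuous map returns a $1/100$-SVD on the whole unit ball. Some choice such as $\eta$ is therefore necessary.

### 4.3 Reduction to Matrix Inverse

We write $\mathsf{TC}^0$ for DLOGTIME-uniform threshold circuits of polynomial size and constant depth. The class $\mathsf{NC}^2$ consists of uniform bounded fan-in circuits of polynomial size and depth $O(\log^2N)$ on inputs of size $N$. Polynomials are given by dense coefficient lists, and the precision $b$ is given in unary.

**Theorem 5** (One Inversion Suffices).

1. *All complex roots of a nonconstant polynomial over $\mathbb Q(\mathrm i)$, of arbitrary degree and counted with multiplicity, can be approximated to within $2^{-b}$ in $\mathsf{TC}^0$.*
2. *A $2^{-b}$-SVD of any rational matrix with $\|M\|\le1$ can be computed in $\mathsf{TC}^0$ with one call to exact inversion of a unit triangular integer matrix of polynomial size. In particular, it can be computed in deterministic $\mathsf{NC}^2$.*
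3. *Conversely, such an inversion can be performed in $\mathsf{TC}^0$ with one call to approximate SVD.*

## 5 Conclusion

For smooth randomized networks in exact arithmetic, we have shown that gap-free SVD has depth $\Theta(\log n+\log\log\frac1\epsilon)$, and that derivatives converge at the same depth. In the bit model, high-precision SVD is equivalent to unit triangular matrix inversion. Both results come from ranking the eigenvalues before computing them. Whether the same depth and width are possible with only $O(\log(n/\epsilon))$ bits of working precision remains open.

## References

R. Andrews and A. Wigderson. Constant-depth arithmetic circuits for linear algebra problems. *FOCS*, 2024.

Anonymous. Fast and differentiable matrix inverse and its extension to SVD. Manuscript under double-blind review, n.d.

J. Banks, J. Garza-Vargas, A. Kulkarni, and N. Srivastava. Pseudospectral shattering, the sign function, and diagonalization in nearly matrix multiplication time. *Found. Comput. Math.*, 23, 2023.

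M. Ben-Or and L. Eldar. A quasi-random approach to matrix spectral analysis. *ITCS*, 2018.

M. Ben-Or, E. Feig, D. Kozen, and P. Tiwari. A fast parallel algorithm for determining all roots of a polynomial with real roots. *SIAM J. Comput.*, 17, 1988.

D. Bini and V. Y. Pan. Graeffe's, Chebyshev-like, and Cardinal's processes for splitting a polynomial into factors. *J. Complexity*, 12, 1996.

R. Byers and H. Xu. A new scaling for Newton's iteration for the polar decomposition and its backward stability. *SIAM J. Matrix Anal. Appl.*, 30, 2008.

J.-P. Cardinal. On two iterative methods for approximating the roots of a polynomial. *Lectures in Applied Mathematics*, 32, 1996.

S. A. Cook. A taxonomy of problems with fast parallel algorithms. *Information and Control*, 64, 1985.

L. Csanky. Fast parallel matrix inversion algorithms. *SIAM J. Comput.*, 5, 1976.

W. Hesse, E. Allender, and D. A. M. Barrington. Uniform constant-depth threshold circuits for division and iterated multiplication. *J. Comput. Syst. Sci.*, 65, 2002.

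C. Ionescu, O. Vantzos, and C. Sminchisescu. Matrix backpropagation for deep networks with structured layers. *ICCV*, 2015.

E. Jeřábek. Root finding with threshold circuits. *Theoret. Comput. Sci.*, 462, 2012.

E. Kaltofen and V. Y. Pan. Processor efficient parallel solution of linear systems over an abstract field. *SPAA*, 1991.

W. Keller-Gehrig. Fast algorithms for the characteristic polynomial. *Theoret. Comput. Sci.*, 36, 1985.

Y. Nakatsukasa and R. W. Freund. Computing fundamental matrix decompositions accurately via the matrix sign function in two iterations: The power of Zolotarev's functions. *SIAM Review*, 58, 2016.

C. A. Neff. Specified precision polynomial root isolation is in NC. *J. Comput. Syst. Sci.*, 48, 1994.

D. J. Newman. Rational approximation to $|x|$. *Michigan Math. J.*, 11, 1964.

V. Y. Pan and Z. Q. Chen. The complexity of the matrix eigenproblem. *STOC*, 1999.

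U. Parkina, A. Tsyganov, S. Kudriashov, S. Samsonov, and M. Rakhuba. Fast differentiable SVD on GPU via polar decomposition. arXiv:2609.32505, 2026.

T. Qin, T.-Y. Liu, and H. Li. A general approximation framework for direct optimization of information retrieval measures. *Information Retrieval*, 13, 2010.

J. Renegar. On the worst-case arithmetic complexity of approximating zeros of polynomials. *J. Complexity*, 3, 1987.

R. Shah. Fast Hermitian diagonalization with nearly optimal precision. arXiv:2408.09880, 2024.

W. Wang, Z. Dang, Y. Hu, P. Fua, and M. Salzmann. Robust differentiable SVD. arXiv:2104.03821, 2021.

# Appendix

## A Notation

We write $\|\cdot\|$ for the spectral or Euclidean norm, and we set $\|(U,s,V)\|=\max\{\|U\|,\|s\|_\infty,\|V\|\}$. The derivative $\mathcal D$ carries the induced operator norm. The symbol $\log$ has base two, $[n]=\{1,\dots,n\}$, and $\delta_{jk}$ is the Kronecker symbol. Constants $c,C>0$ in bounds are absolute.

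We identify a polynomial with its coefficient vector and write $e_0,e_1,\dots$ for the standard basis. The Krylov matrix $[v,Tv,T^2v,\dots]$, with $O(n)$ columns as required, is $\mathcal K(T,v)$. Finally, $\operatorname{disc}(A)=\prod_{j<k}(\lambda_j-\lambda_k)^2$.

## B Omitted Proofs for Section 2

### B.1 Proof of Lemma 1

Put $z_j=a_j/c_j$. Then $z_j=2/(v+v^{-1})$ with $v=\mu_jz_{j-1}$. The cone $\{v\ne0:\operatorname{Re}v\ge\alpha|v|\}$ is closed under addition, inversion and positive scaling. For $z\in\Omega(\gamma,\alpha)$ it therefore contains every $z_j$. Hence $c_j=c_{j-1}^2(1+\mu_j^2z_{j-1}^2)$ is nonzero there. The polynomial $c_j$ is even and is positive on $\mathbb R$, which proves the first claim.

We show by induction that

$$\alpha/\mu_j\le|z_j|\le1/\alpha\qquad(0\le j\le J).$$

This holds for $j=0$ because $\mu_0\ge1/\gamma$. Since $\mu_{j-1}=\mu_j^2$, the hypothesis for $j-1$ gives $\alpha/\mu_j\le|v|\le\mu_j/\alpha$. Consequently,

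$$2\alpha\le\operatorname{Re}(v+v^{-1})\le|v+v^{-1}|\le2\mu_j/\alpha,$$

which completes the induction.

Let $w_j=(1-z_j)/(1+z_j)$. As $\mu_J=2$,

$$1-|w_J|^2\ge\frac{4\alpha|z_J|}{(1+|z_J|)^2}\ge\alpha\min\{|z_J|,|z_J|^{-1}\}\ge\frac{\alpha^2}2.$$

For $j>J$ we have $w_j=w_{j-1}^2$. Thus $|w_S|\le\exp(-\alpha^22^{S-J}/4)\le\xi/4$, and $|z_S-1|=2|w_S|/|1+w_S|\le\xi$. $\square$

### B.2 Proof of Proposition 1

Let $X=\mathcal K(A,x)$ and $Y=\mathcal K(A^\top,x)$ be square Krylov matrices. For a polynomial $\psi$, the matrix $Y^\top\psi(A)X$ is Hankel, with entries $\sum_k\lambda_k^{i+j}\psi(\lambda_k)\,x^\top P_kx$. The Vandermonde determinant gives

$$\det\big(Y^\top\psi(A)X\big)=\operatorname{disc}(A)\prod_k\psi(\lambda_k)\,x^\top P_kx.\tag{5}$$

In particular, $X$ and $Y$ are invertible. By Lemma 2, each Krylov matrix and each Hankel solve below costs $O(\log n)$ layers.

**Characteristic polynomial.** By the Cayley–Hamilton theorem, the vector $\bar p$ of nonleading coefficients of $p$ solves the Hankel system $Y^\top X\bar p=-Y^\top A^nx$.

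Let $T_p$ be the companion matrix, which represents multiplication by $t$ modulo $p$. Then $G=\mathcal K(T_p,e_0)$. The derivatives of $p$ are the columns of $\mathcal K(D,p)$, where $D$ is the differentiation matrix. Scaling, reordering and reducing these columns gives $F_0$.

**Ranking.** Apply Eq. (4) $S$ times. Let $c$ and $a$ be the first two columns of $F_S$. Lemma 1 gives $c(\lambda_k)=\prod_ic_S(\lambda_k-\lambda_i)\ne0$. Compute $c(A)X=\mathcal K(A,Xc)$ and solve

$$Y^\top c(A)X\,r=Y^\top Xa.$$

This Hankel system is nonsingular by Eq. (5). Its solution satisfies $c(A)r(A)x=a(A)x$, so $cr\equiv a\pmod p$. The polynomial $\bar R=(n+1-r)/2$ therefore agrees with $R$ on the spectrum.

**Filters.** Multiplication by $\bar R$ modulo $p$ has matrix $T_R=\mathcal K(T_p,\bar R)$. The columns of $\mathcal K(T_R,e_0)$ are the powers of $\bar R$ modulo $p$. Multiplying by the constant coefficient matrix of $\ell_1,\dots,\ell_n$ gives all the $q_k$.

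Within distance one of a node $j$, every factor $|z-i|$ is at most $n$, so $|\ell_k'(z)|\le n^{n-1}$. The error bound now follows from $|R(\lambda_j)-j|\le n\xi$. $\square$

## C Omitted Proofs for Section 4

### C.1 Proof of Theorem 1: Values and Derivatives

Run Algorithm 1 with $\eta=0$ and with the soft sign for $\Omega(\gamma^2/4,1/2)$. Proposition 1 applies in a neighborhood of every $\gamma$-regular input.

**Depth.** All the $y_k$ are obtained by one product with $\mathcal K(A,x)$. To compute $\nu$, write $a_j=z\tilde a_j$ in Eq. (1). The resulting recurrence for $(\tilde a_j,c_j)$ involves $z$ only through $z^2$. Run it entrywise on the $2n$ numbers $\|y_k\|^2$ and $\|My_k\|^2$, and invert the positive denominators together by Lemma 2. The whole program has depth $O(\log n+S)$ and three reciprocals.

**Error.** Fix a $\gamma$-regular $M$. For a function $H$ of the input, put $[H]=\|H(M)\|+\|\mathcal DH(M)\|$. This quantity is subadditive and submultiplicative. Below, $\Gamma$ denotes bounds of the form $(n/\gamma)^{Cn}$, where $C$ may increase from line to line. We take $\xi=\epsilon(\gamma/n)^{C'n}$ for a sufficiently large absolute constant $C'$.

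First-order perturbation theory gives

$$\dot\lambda_k=v_k^\top\dot Av_k,\qquad\dot v_k=\sum_{j\ne k}\frac{v_j^\top\dot Av_k}{\lambda_k-\lambda_j}\,v_j.$$

Hence $\lambda_k$, $v_k$, $g_k=v_k^\top x$, $\sigma_k=\sqrt{\lambda_k}$ and $u_k=Mv_k/\sigma_k$ all satisfy $[\,\cdot\,]\le\Gamma$.

For $z\in[\gamma^2/2,1]$, the disc of radius $\gamma^2/4$ about $z$ lies in $\Omega(\gamma^2/4,1/2)$. Lemma 1 and Cauchy's estimate give

$$|\chi(z)-1|\le\xi,\qquad|\chi'(z)|\le4\xi/\gamma^2.\tag{6}$$

Apply Eq. (6) to the eigenvalue differences. The term $\chi(\lambda_j-\lambda_j)$ vanishes identically, so $[R(\lambda_j)-j]\le\Gamma\xi$. The bound on $\ell_k'$ then gives $[q_k(\lambda_j)-\delta_{jk}]\le\Gamma\xi$. Since $y_k=\sum_jq_k(\lambda_j)g_jv_j$,

$$[y_k-g_kv_k]\le\Gamma\xi,\qquad[My_k-\sigma_kg_ku_k]\le\Gamma\xi.$$

Both $g_k$ and $\sigma_kg_k$ lie in $[\gamma^2,1/2]$. Thus the segments joining $y_k$ and $My_k$ to their targets consist of vectors with norms in $[\gamma^2/2,1]$. There, the first two derivatives of $y\mapsto y/\|y\|$ are $O(\gamma^{-4})$. Together with Eq. (6), this gives

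$$[\hat v_k-v_k],\ \ [\hat u_k-u_k],\ \ [s_k-\sigma_k]\ \le\ \Gamma\xi .$$

Summing over the columns bounds the total error by $\epsilon/2$. Our choice of $\xi$ gives $S=O(\log n+\log\log\frac1{\gamma\epsilon})$. The $\gamma$-regular inputs form a compact set, so Lemma 3 converts the program into a network with additional error at most $\epsilon/2$. $\square$

### C.2 Proof of Theorem 2: Gap-Free SVD

Let $A=M_\eta^\top M_\eta$. Take any orthonormal eigenbasis of $A$ and put $g_k=v_k^\top x$. Define

$$\Phi(\eta)=\det\big(x^\top A^{i+j+1}x\big)_{0\le i,j<n}=\prod_k\lambda_kg_k^2\prod_{j<k}(\lambda_j-\lambda_k)^2.$$

This is a polynomial in $\eta$ of degree at most $d=2n^2$. At $\eta=1$, each of $\lambda_k$, $g_k^2$ and $|\lambda_j-\lambda_k|$ is at least $(2n)^{-2}$. Hence $\Phi(1)\ge(2n)^{-2d}$. By Lemma 4, all but $d$ grid points satisfy

$$\Phi(\eta)\ge\gamma:=\big(h/(8n^2)\big)^d.$$

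Every factor of $\Phi(\eta)$ lies in $[0,1]$, so at such a point every factor is at least $\gamma$. Also, $\|M_\eta\|\le1-h/2$ gives $\lambda_1\le1-\gamma$. Thus $M_\eta$ is $\gamma$-regular.

Let $\mathcal F$ be the network of Theorem 1 with accuracy $\epsilon'=\gamma\epsilon/10$, and set $\mathcal F_\eta(M)=\mathcal F(M_\eta)$. Since $\log\frac1\gamma=O(n^2\log\frac n{\epsilon\delta})$, its depth is as claimed.

The singular values of $M_\eta$ and their gaps are at least $\gamma/2$, so the computed values are positive and sorted. The orthogonality errors are at most $3\epsilon'$. The residual is at most

$$\|M-M_\eta\|+4\epsilon'\le3\epsilon/8+4\epsilon'\le\epsilon.$$

This proves item 1. Item 2 follows from Theorem 1 and the chain rule. $\square$

### C.3 Proof of Theorem 3: Nonsymmetric Matrices

Take $m=n$, $N=\lceil3n^2/\delta\rceil$ and $h=\epsilon/(4N)$, and define $d,\gamma$ as in Section C.2. Draw $\eta$ uniformly from $\{h,\dots,Nh\}$, and set $A_\eta=(1-\eta)A+\eta M_0$.

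**Separation in distance.** Let $H=(x^\top A_\eta^{i+j}x)_{0\le i,j<n}$ and $\Phi(\eta)=\operatorname{disc}(A_\eta)\det H$. This polynomial has degree at most $d$, and Eq. (5) gives $\Phi(1)\ge(2n)^{-2d}$. So $|\Phi(\eta)|\ge\gamma$ at all but $d$ grid points. Fix such a point.

The entries of $H$ have modulus at most $1/(4n)$, so $|\det H|\le1$ and $|\operatorname{disc}(A_\eta)|\ge\gamma$. All eigenvalue gaps are therefore at least $\gamma_1=2^{-n^2}\gamma$. The formula $P_k=\prod_{j\ne k}(A_\eta-\lambda_jI)/(\lambda_k-\lambda_j)$ gives $\|P_k\|\le(2/\gamma_1)^n$. Since $\Phi=\operatorname{disc}(A_\eta)^2\prod_kx^\top P_kx$, we also have $|x^\top P_kx|\ge\gamma^{\operatorname{poly}(n)}$.

**Separation in angle.** Draw $\tau$ uniformly from $\{1/N,2/N,\dots,1\}$, and put $\omega=(1+\mathrm i\tau)/2$. For a given $z\ne0$, at most one value of $\tau$ satisfies

$$|\operatorname{Re}z-\tau\operatorname{Im}z|<|z|/(8N).$$

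Indeed, two such values would force $|\operatorname{Im}z|<|z|/4$ and then $|\operatorname{Re}z|<3|z|/8$, which is impossible. Apply this to the eigenvalue differences. For all but $n^2/2$ values of $\tau$, the spectrum of $\omega A_\eta$ is $(\gamma_1/2,\,1/(16N))$-separated. The total failure probability is at most $\delta$.

**Output.** Apply Proposition 1 to $\omega A_\eta$, and write $\tilde P_k=q_k(\omega A_\eta)$. Then $\|\tilde P_k-P_k\|\le\xi\gamma^{-\operatorname{poly}(n)}$. Take column $k$ of $V$, row $k$ of $W$ and entry $k$ of $\lambda$ to be

$$\tilde P_kx,\qquad\frac{x^\top\tilde P_k}{x^\top\tilde P_kx},\qquad\frac{x^\top A_\eta\tilde P_kx}{x^\top\tilde P_kx}.$$

All of these come from two Krylov matrices and one batch of reciprocals.

If $\tilde P_k$ were the rank-one projector $P_k$, we would have $VW=I$ and $V\operatorname{Diag}(\lambda)W=A_\eta$ exactly. By the bounds above, a choice $\xi=\epsilon\gamma^{\operatorname{poly}(n)}$ makes both errors at most $\epsilon/4$. Also, $\|A-A_\eta\|\le\epsilon/2$, and $S=O(\log\frac n\delta+\log\log\frac1\epsilon)$. For each pair $(\eta,\tau)$, the inputs that meet both separation conditions form a compact set. Lemma 3 finishes the proof. $\square$

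### C.4 Proof of Theorem 4: Depth Lower Bound

All values in a network have a common polynomial denominator $Q$ that is positive on real inputs. A product layer replaces $Q$ by $Q^2$. An activation applied to $P/Q$ replaces it by $Q(Q^2+P^2)$. Hence $Q$ and all numerators have degree at most $D=3^K$ in the entries of $M$.

For an $\epsilon$-SVD, the $k$-th singular value of $U\operatorname{Diag}(s)V^\top$ lies between $(1-\epsilon)s_k$ and $(1+\epsilon)s_k$. Weyl's inequality gives

$$|s_k-\sigma_k(M)|\le3\epsilon.\tag{7}$$

In each part below, we choose an input distribution. By averaging, we then fix one network that succeeds on at least half of it.

**Part One: accuracy.** Let $t$ be uniform on $[0,1]$. Let $M$ have first column $(1/2,t/2,0,\dots,0)^\top$ and all other columns zero. Write $2s_1=P(t)/Q(t)$ and put

$$W=P^2-(1+t^2)Q^2.$$

By Eq. (7), $|W|\le36\epsilon Q^2$ on a closed set of measure at least $1/2$.

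Rescale $P$ and $Q$ so that $|Q(t)|=\prod_j|t-z_j|/(1+|z_j|)$, where the $z_j$ are the roots of $Q$. Then $|Q|\le1$ on $[0,1]$. A greedy choice gives $2D+3$ successful points at mutual distance at least $1/(10D)$. Lagrange interpolation at these points gives

$$|W(z)|\le36\epsilon(2D+3)(30D)^{2D+2}\qquad(|z|\le2).$$

Choose $\rho\in[1/2,1]$ at distance at least $1/(5D)$ from every number $|z_j-\mathrm i|$. On the circle $|z-\mathrm i|=\rho$, we have $1+|z_j|\le3+|z-z_j|\le16D|z-z_j|$. Hence

$$|(1+z^2)Q(z)^2|\ge\tfrac12(16D)^{-2D}.$$

Inside this circle, $(1+z^2)Q^2$ has an odd number of zeros and $P^2$ has an even number. By Rouché's theorem, the upper bound on $|W|$ cannot be smaller than this lower bound. Therefore $\log\frac1\epsilon\le CD^2$, that is, $K\ge c\log\log\frac1\epsilon-C$.

**Part Two: dimension.** Let $k=\lfloor n/2\rfloor$, and let $\theta$ be uniform on the torus $(\mathbb R/2\pi\mathbb Z)^k$. Let column $i$ of $Y(\theta)\in\mathbb R^{n\times k}$ have the entries $\cos\theta_i$ and $\sin\theta_i$ in rows $2i-1$ and $2i$, and zeros elsewhere. The input is the projector $YY^\top$, padded with zero rows.

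Let $V_1$ consist of the first $k$ columns of the output $V$, and put $E=V_1V_1^\top-YY^\top$. On a successful input, write $\hat M=U\operatorname{Diag}(s)V^\top$. Consecutive matrices in the list

$$YY^\top,\qquad\hat M^\top\hat M,\qquad V\operatorname{Diag}(s)^2V^\top,\qquad V_1V_1^\top$$

differ by at most $3\epsilon$, $2\epsilon$ and $7\epsilon$. Thus $\|E\|\le1/4$.

Set $r=2\lceil\log n\rceil$ and $\mathcal G=\{\theta:\operatorname{tr}E^r\le2^{-r}\}$. This set contains all successful inputs, so its measure $\mu$ is at least $1/2$. On $\mathcal G$ we have $\|E\|\le1/2$, so $(Y^\top V_1)(Y^\top V_1)^\top=I+Y^\top EY$ is invertible. Define

$$o(\theta)=\operatorname{sign}\det(Y^\top V_1)\ \text{ on }\mathcal G,\qquad o(\theta)=0\ \text{ elsewhere}.$$

For $a$ uniform on $\{\pm1\}^k$, let $\kappa(\tau)=\mathbb E[o(\theta)\,o(\theta+\tau a)]$. We bound $\int_0^\pi|\kappa|$ from both sides.

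Adding $\pi$ to one coordinate of $\theta$ preserves the input and negates one column of $Y$. It therefore negates $o$. Every frequency $l\in\mathbb Z^k$ in the Fourier series of $o$ thus has all coordinates odd, and

$$\kappa(\tau)=\sum_l|\hat o(l)|^2\prod_i\cos(l_i\tau).$$

By Parseval's identity and the bound $\prod_i|\cos l_i\tau|\le\frac1k\sum_i|\cos l_i\tau|^k$,

$$\int_0^\pi|\kappa|\le\mu\int_0^\pi|\cos\tau|^k\,d\tau\le\mu\sqrt{2\pi/k}.\tag{8}$$

Along a closed line $\tau\mapsto\theta+\tau a$, the function $Q^{2r}(2^{-r}-\operatorname{tr}E^r)$ is a trigonometric polynomial of degree at most $6rD$. If it vanishes identically, then $o$ is constant on the line by continuity. Otherwise it has at most $Z=12rD$ zeros, and $o$ is constant between consecutive zeros.

A uniformly placed arc of length $\tau$ contains a zero with probability at most $Z\tau/(2\pi)$. Hence $\kappa(\tau)\ge\mu-Z\tau/\pi$. Integrating over $[0,\pi\mu/Z]$ gives

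$$\int_0^\pi|\kappa|\ge\frac{\pi\mu^2}{2Z}.$$

With Eq. (8), this yields $D\ge c\sqrt n/\log n$, so $K\ge c\log n-C$. Averaging the bounds of the two parts proves the theorem.

For Remark 2, a continuous map that always succeeded would make $o$ continuous and $\pm1$-valued on the connected torus. This is impossible because $o$ changes sign. $\square$

### C.5 Proof of Theorem 5: One Inversion Suffices

Iterated addition, iterated multiplication and division of integers are in $\mathsf{TC}^0$ (Hesse et al., 2002). After clearing denominators, Kronecker substitution extends iterated addition and multiplication to dense polynomials over $\mathbb Q(\mathrm i)$ in a bounded number of variables. Here $\mathrm i$ is treated as one more variable. We use a constant number of such stages, so all degrees and bit lengths remain polynomial.

**Sums over roots.** We use the technique of Andrews & Wigderson (2024), which rests on the identity

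$$\prod_j(1-b_jX)=\exp\Big(-\sum_{k\ge1}\frac{X^k}k\sum_jb_j^k\Big).\tag{9}$$

Truncated series for the logarithm and the exponential convert between the coefficients of a monic polynomial $p$ and polynomially many power sums of its roots $\lambda_j$.

Now let $H(\cdot,z)$ be a polynomial in a bounded number of variables. Expand $H^k$ for $k\le n$, and replace each $z^l$ by $\sum_j\lambda_j^l$. Eq. (9) with $b_j=H(\cdot,\lambda_j)$ then yields $\prod_jH(\cdot,\lambda_j)$. Take $H=c+ya$ and read off the coefficients of $y^1$ and $y^0$. This computes

$$\sum_j\frac{a(\cdot,\lambda_j)}{c(\cdot,\lambda_j)}\tag{10}$$

in $\mathsf{TC}^0$, as a fraction with denominator $\prod_jc(\cdot,\lambda_j)$.

**A soft sign in closed form.** Following Newman (1964), let $\psi(z)=\prod_{j=-1}^{\lceil\log(1/\gamma)\rceil}(2^{-j}+z)$. Let $T$ be the least even integer with $T\ge4\alpha^{-1}\ln\frac4\xi$. In this proof we use

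$$\chi(z)=\frac{\psi(z)^T-\psi(-z)^T}{\psi(z)^T+\psi(-z)^T}.$$

For $z\in\Omega(\gamma,\alpha)$, every factor $(2^{-j}-z)/(2^{-j}+z)$ has modulus at most one. Some $j$ has $2^j|z|\in[1/2,1]$. As in Section B.1, that factor has squared modulus at most $1-\alpha/2$. Thus $|\psi(-z)/\psi(z)|^T\le\xi/4$, and this odd function and its denominator satisfy the conclusions of Lemma 1. Its size is polynomial in $\alpha^{-1}$, $\log\frac1\gamma$ and $\log\frac1\xi$.

For a separated spectrum, one use of Eq. (10) computes $R$, with a denominator that is nonzero at the roots. A second use computes

$$\hat\lambda_k=\sum_j\lambda_j\,\ell_k(R(\lambda_j)),\qquad q_k(t)=\sum_j\frac{\ell_k(R(\lambda_j))}{p'(\lambda_j)}\cdot\frac{p(t)-p(\lambda_j)}{t-\lambda_j}.\tag{11}$$

The last quotient is a polynomial in $t$ and $\lambda_j$. If the roots lie in the unit disc and $\xi\le1/n$, then $|\hat\lambda_k-\lambda_k|\le n^{n+1}\xi$.

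**Item 1.** Rescale the variable, increasing $b$ polynomially, so that $p$ is monic with all roots in $|z|\le1/2$. Put $\rho=2^{-b}/(2n)$ and $\zeta=(\rho/2)^n$.

Suppose that a monic polynomial of degree $n$ differs from $p$ by less than $\zeta$ in the coefficient $\ell_1$ norm. On the boundary of the union of the $\rho$-discs about the roots of $p$, we have $|p|\ge\rho^n$. Rouché's theorem on each component matches the two lists of roots to within $2n\rho=2^{-b}$. It therefore suffices to find a list whose monic polynomial passes this coefficient test.

Consider the $n$ polynomials $p+j\zeta/(4n)$, $j\in[n]$. Since $p$ has at most $n-1$ critical values, one of them has simple roots. These lie in the unit disc. Its discriminant is nonzero and has polynomial bit length, so its root gaps are at least $2^{-\operatorname{poly}}$. By the angle argument of Section C.3 with $N=n^2$, some multiplier $\omega$ makes the roots $(2^{-\operatorname{poly}},1/(16n^2))$-separated.

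Evaluate Eq. (11) in parallel for all pairs $(j,\omega)$, undo the multiplication by $\omega$, and discard runs that divide by zero. For a sufficiently small $\xi=2^{-\operatorname{poly}}$, some list has coefficient error below $\zeta/2$. It passes the test even when each modulus is replaced by the rational upper bound $|\operatorname{Re}|+|\operatorname{Im}|$. Output the first list that passes.

**Item 2.** Use the grid of Theorem 2 with $\delta=1/4$ and $\epsilon=2^{-b}/(4n)$. Let $\bar A$ be the direct sum of the matrices $M_\eta^\top M_\eta$, scaled to have integer entries. Let $Z$ be the nilpotent shift of order $n+1$. The single inversion

$$(I-Z\otimes\bar A)^{-1}=\sum_{l=0}^nZ^l\otimes\bar A^l$$

supplies the first $n$ powers of every $M_\eta^\top M_\eta$.

Their traces give the characteristic polynomials by Eq. (9), and Eq. (11) gives the $q_k$. The vectors $y_k$ are then linear combinations of known vectors. Step 3 of Algorithm 1 evaluates explicit rational functions of polynomial size.

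The error analysis in Sections C.1 and C.2 uses only the oddness of $\chi$ and the conclusions of Lemma 1. Hence some $\eta$ yields an $\epsilon$-SVD. Its three errors have Frobenius norm at most $2^{-b}$. Test these inequalities and the ordering of $s$ exactly, discard runs that divide by zero, and output the first candidate that passes. Finally, $\mathsf{TC}^0\subseteq\mathsf{NC}^1$, and unit triangular inversion is in $\mathsf{NC}^2$ by repeated squaring.

**Item 3.** Let $L$ be a unit triangular integer matrix. The cofactor formula gives a polynomially bounded $\beta$ with $\|L\|,\|L^{-1}\|\le2^\beta$. Take an $\epsilon$-SVD of $2^{-\beta}L$ with $\epsilon=2^{-4\beta-C}$. The smallest singular value of $2^{-\beta}L$ is at least $2^{-2\beta}$, so

$$\big\|2^{-\beta}V\operatorname{Diag}(s)^{-1}U^\top-L^{-1}\big\|=O(2^{3\beta}\epsilon)<1/2.$$

Rounding recovers the integer matrix $L^{-1}$. $\square$

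## D Auxiliary Lemmas

The next lemma restates classical tools in our model (Csanky, 1976; Keller-Gehrig, 1985; Kaltofen & Pan, 1991). Its third item is Montgomery's batch inversion.

**Lemma 2** (Basic Programs). *Programs of width $O(n)$ perform the following tasks:*

1. *computing $\mathcal K(T,v)$, in depth $O(\log n)$;*
2. *multiplying $O(n)$ pairs of polynomials of degree $O(n)$, in depth $O(1)$;*
3. *inverting $O(n)$ nonzero scalars, in depth $O(\log n)$ with one reciprocal;*
4. *solving a nonsingular $n\times n$ Hankel system, in depth $O(\log n)$ with one reciprocal.*

*Proof.* Selecting, padding, concatenating and broadcasting blocks require only sums and products with constant matrices. A complex reciprocal requires one real reciprocal.

For item 1, repeatedly double the number of columns and square $T$. For item 2, store the polynomials as columns, evaluate them at fixed nodes, multiply entrywise and interpolate.

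For item 3, form the matrix whose $k$-th column lists the scalars with the $k$-th replaced by one. Multiply its rows together by repeated halving. This gives all the leave-one-out products, which we divide by the full product.

For item 4, reverse the columns to obtain a Toeplitz matrix $T$. Let $Z$ be the down-shift, $D$ the differentiation matrix, and $e=e_{n-1}$. Then $DZ-ZD=I-nee^\top$.

The commutator $\Delta=ZT-TZ$ is supported on the first row and the last column, and it vanishes where they meet. So $\Delta=g_1h_1^\top+g_2h_2^\top$, with $(g_1,h_1)=(e_0,\Delta^\top e_0)$ and $(g_2,h_2)=(\Delta e,e)$. Since $ZT^k-T^kZ=\sum_{i+j=k-1}T^i\Delta T^j$,

$$\operatorname{tr}T^k=n\,e^\top T^ke+\operatorname{tr}\big(D(ZT^k-T^kZ)\big)=n\,e^\top T^ke+\sum_{l=1}^2\ \sum_{i+j=k-1}h_l^\top T^jDT^ig_l.$$

To compute the inner sums for all $k\le n$, multiply corresponding rows of $\mathcal K(T^\top,h_l)$ and $D\mathcal K(T,g_l)$ as polynomials, and add the results.

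Put $L(z)=-\sum_{k\le n}\operatorname{tr}(T^k)z^k/k$. By Eq. (9),

$$\det(I-zT)=\sum_{j\le n}L(z)^j/j!\pmod{z^{n+1}}.$$

With a shift $Z$ of order $n+1$, the truncated powers of $L$ are the columns of $\mathcal K(\mathcal K(Z,L),e_0)$. We thus obtain the characteristic polynomial $\sum_kb_kz^k$ of $T$. Finally, $T^{-1}v=-b_0^{-1}\sum_{k\ge1}b_kT^{k-1}v$. $\square$

**Lemma 3** (Smoothing). *Suppose that a program never divides by zero on a compact set. Replacing each reciprocal by three layers gives networks whose values and first derivatives approximate those of the program arbitrarily well on that set.*

*Proof.* Replace $1/z$ by $\beta^{-1}\varphi(z/\beta)=z/(z^2+\beta^2)$. The output is jointly smooth in the input and in $\beta$ near the compact set times $\{0\}$. At $\beta=0$ it equals the output of the program. Let $\beta\to0$ and use uniform continuity. The depth does not depend on $\beta$. $\square$

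**Lemma 4** (Few Small Values). *Let $\Phi$ be a polynomial of degree at most $d=2n^2$ with $|\Phi(1)|\ge(2n)^{-2d}$. On a grid of spacing $h$ in $[0,1]$, at most $d$ points satisfy $|\Phi|<(h/(8n^2))^d$.*

*Proof.* Lagrange interpolation at $d+1$ such points would give $|\Phi(1)|<(d+1)(8n^2)^{-d}\le(2n)^{-2d}$. $\square$
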